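\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\dF}{d_{\F}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\topt}{\tau_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Optimal Privacy Rate of GAN-generated Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples from a generative adversarial network (GAN) have some differential privacy even when training adds no noise. For $m$ training records, $n$ released samples and negligible training errors, Lin, Sekar and Fanti proved $(\epsilon,\delta)$-privacy with $\delta=O(n/m)$. First, for the same mechanism and hypotheses, we prove a bound that is never larger and that becomes $O(n/m^2)$ when the errors vanish. For a fixed architecture it can be raised to any power. Next, we give two conditions on the approximation error, one of them for i.i.d.\ data, under which well-fitted datasets enjoy \emph{pure} privacy with $\epsilon=O(n/m)$, as well as $\delta=\exp(-\Omega(\epsilon^2m^2/n))$. A converse for every architecture and every $n$ shows that these last two rates are optimal. Under the same conditions, membership inference has advantage $O(\sqrt n/m)$.
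\end{abstract}

\section{Introduction}

Generative adversarial networks \citep{goodfellow} are often used to share sensitive data. The data holder trains a generator on $m$ records, keeps it secret, and publishes $n$ samples from it. Since sampling is random, the release may protect individual records even if training was not designed to do so.

\citet{lin} made this precise. They assume that the discriminators are bounded and can represent the log density ratios of the generators. Their main theorem gives $(\epsilon,\delta)$-differential privacy with $\delta=O(n/m)$ at fixed $\epsilon$, provided the approximation, optimization and sampling errors are negligible. Publishing $n$ random training records achieves the same rate, so they regard the protection as weak. Their converse covers $n=1$ and $\epsilon=O(1/m)$.

In this work, we show that negligible errors imply much more privacy. The earlier proof uses only the fact that two neighboring datasets are fitted well. The generators that fit \emph{other} datasets carry additional information, and they force the two trained generators to be far closer.

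\begin{itemize}
\item Under the hypotheses of \citet{lin}, we replace $n/m$ by $n/m^2$ (Theorem~\ref{thm:main}(a)). For a fixed architecture, either bound can be raised to an arbitrary power (Theorem~\ref{thm:fixed}(a)).

\item We prove pure privacy with $\epsilon=O(n/m)$, and $\delta=\exp(-\Omega(\epsilon^2m^2/n))$, for datasets on which the errors are $O(1/m)$. Either of two conditions suffices. The first is that the approximation error stays $O(1/m)$ when a constant fraction of the records is changed arbitrarily (Theorem~\ref{thm:main}(b)). The second is that it is $o(1/m)$ in root mean square on i.i.d.\ data whose law dominates the generators (Theorem~\ref{thm:fixed}(b)). A private test of the first condition yields a guarantee for all datasets (Corollary~\ref{cor:test}).

\item We prove a matching converse for all $n$ (Proposition~\ref{prop:converse}). Thus privacy is lost at $n\asymp m^2$ in these regimes. We also show that $o(1/m)$ cannot be relaxed to $O(1/m)$ in the second condition (Proposition~\ref{prop:sharp}).
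\end{itemize}

Section~\ref{sec:background} reviews definitions and earlier results. Section~\ref{sec:dp} states and proves the privacy bounds, Section~\ref{sec:mi} applies them to membership inference, and Section~\ref{sec:discussion} describes their limitations.

\section{Background and Related Work}\label{sec:background}

\paragraph{GANs}
We identify a generator with its output distribution on a space $X$, and write $\nu f$ or $\nu[f]$ for $\int f\,d\nu$. A set $\F$ of discriminators defines the integral probability metric
\[
\dF(\nu,\nu')=\sup_{f\in\F}(\nu-\nu')f .
\]
Training approximately minimizes the distance $\dF$ to the empirical distribution over a set $\G$ of generators. \citet{zhang} bound the generalization error of this procedure. They also show that $\dF$ controls the symmetrized Kullback--Leibler divergence when $\F$ spans the log density ratios. These two facts underlie the theorem of \citet{lin}, which is the best privacy bound we know of for this model.

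\paragraph{Differential privacy}
Two datasets are neighbors if they differ in at most one position. For a mechanism $M$ and neighbors $D_0,D_1$, put
\[
\delta_{D_0,D_1}(\epsilon)=\max_{i\in\{0,1\}}\sup_S\big\{\Pb[M(D_i)\in S]-e^\epsilon\,\Pb[M(D_{1-i})\in S]\big\}.
\]
The mechanism is $(\epsilon,\delta)$-differentially private if this is at most $\delta$ for all neighbors \citep{dworkroth}. The case $\delta=0$ is called pure. A bound for specified neighbors is a per-instance guarantee, in the spirit of \citet{wang}. The propose-test-release method of \citet{dworklei} turns suitable per-instance guarantees into worst-case ones.

\paragraph{Privacy from sampling}
Strong guarantees are known for particular training rules. \citet{wz} obtain pure privacy by sampling from a smoothed histogram, with $n$ linear in $m$ for fixed bins and smoothing. \citet{bsv} design a noiseless rule that matches Boolean marginals and is private for $n\ll\sqrt m$, up to factors depending on the dimension. Both arguments bound the density ratio between neighboring fits, as ours does. \citet{miura} study the R\'enyi privacy of samples generated from non-private summary statistics. \citet{bi} give an asymptotically optimal noiseless rule for one sample on a finite domain.

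When training adds noise, \citet{pierquin} prove that releasing only samples amplifies privacy in linear models. \citet{minshen} find a release threshold of order $m^2$ for regular parametric generators trained by noisy gradient descent.

The scales $m$ and $m^2$ have therefore appeared before, in settings where the stability of the fit follows from an explicit training rule. Here the training rule is arbitrary. It may return any approximate minimizer, even an adversarial one, and $\G$ need not be convex or smoothly parametrized. Our contribution is to derive the stability from goodness of fit.

\section{Bounds on Differential Privacy}\label{sec:dp}

Records belong to a set $X_0\subseteq X$, which may be all of $X$. A dataset $D\in X_0^m$ has empirical distribution $\hat\mu_D$, and a generator $\nu$ has density $\rho_\nu$. Throughout, we make the three assumptions of \citet{lin}.
\begin{enumerate}
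\item[(A1)] For all $\nu,\nu'\in\G$, the function $\log(\rho_\nu/\rho_{\nu'})$ is a finite sum $c_0+\sum_{i\ge1}c_if_i$ with $f_i\in\F$.
\item[(A2)] $\F=-\F$, and $\|f\|_\infty:=\sup_X|f|\le\Delta$ for all $f\in\F$.
\item[(A3)] $\F=\{f_\theta:\theta\in\Theta\}$ with $\Theta\subseteq[-1,1]^p$ and $\|f_\theta-f_{\theta'}\|_\infty\le L\|\theta-\theta'\|_2$.
\end{enumerate}
Let $\Gamma$ be the supremum over $\nu,\nu'$ of the infimum of $\sum_{i\ge1}|c_i|$ over the representations in (A1). We take $0<\Gamma<\infty$, since the earlier bound is vacuous for $\Gamma=\infty$. Put $B=2\Gamma\Delta$. The mechanism is also theirs.

\medskip
\noindent\textbf{Algorithm 1} (input $D$).
\begin{enumerate}
\item Draw $k$ i.i.d.\ samples from $\hat\mu_D$, with empirical distribution $\hat\mu_k$.
\item Find any $g\in\G$ with $\dF(\hat\mu_k,g)\le\inf_{\nu\in\G}\dF(\hat\mu_k,\nu)+\topt$.
\item Output $n$ i.i.d.\ samples from $g$.
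\end{enumerate}

The approximation error of a dataset is $a(D)=\inf_{\nu\in\G}\dF(\hat\mu_D,\nu)$. Fix a tolerance $\bar a\ge0$ and a failure probability $\xi\in(0,1)$, and define
\[
C_\xi=16\sqrt{2\pi}\,pL+2\Delta\sqrt{2\log(1/\xi)},\qquad
\tau=2\Big(\bar a+\topt+\frac{C_\xi}{\sqrt k}\Big),\qquad
s=\Gamma\Big(\frac{2\Delta}m+\tau\Big).
\]
We also allow training directly on $\hat\mu_D$, written $k=\infty$. In that case $\xi=0$ and $\tau=2(\bar a+\topt)$.

Call $D$ \emph{fitted} if $a(D)\le\bar a$. For an integer $1\le r\le m$, say that $D$ has \emph{margin $r$} if every dataset in $X_0^m$ that differs from $D$ in at most $r$ positions is fitted.

Theorem~1 of \citet{lin} gives
\begin{equation}\label{eq:old}
\delta_{D_0,D_1}(\epsilon)\le\frac{ns}{\epsilon(1-e^{-\epsilon})}+2\xi .
\end{equation}
Its proof evaluates the approximation error at $\hat\mu_{D_0}$ and $\hat\mu_{D_1}$, so both datasets must be fitted. As a statement of differential privacy, it therefore assumes that every dataset is fitted. This is the case $r=m$ of our first result.

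\begin{theorem}[Achievability]\label{thm:main}
Let $D_0$ have margin $r$, let $D_1$ be any neighbor of $D_0$, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] Algorithm 1 satisfies
\[
\delta_{D_0,D_1}(\epsilon)\le\frac{nj}{\epsilon(1-e^{-\epsilon})}+\xi,
\qquad\text{where } j=\min\Big\{s,\ \frac{4e^Bs}{r}+4\Gamma\tau\Big\}.
\]
\item[(b)] Suppose $X_0=X$. Put $\kappa=512(1+B)^2e^B$ and $w=\min\{B,\ \kappa sm/r\}$. Then
\begin{equation}\label{eq:strong}
\delta_{D_0,D_1}(\epsilon)\le
\begin{cases}
\xi&\text{if }\epsilon\ge nw,\\[2pt]
\xi+\exp\big(-\epsilon^2/(2nw^2)\big)&\text{if }\epsilon\ge nw^2/4 .
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is never worse than \eqref{eq:old}. For $r=m$ and $\tau=O(m^{-2})$, it gives differential privacy with $\delta=O(n/m^2)+\xi$. In part (b), $w=O(1/m)$ as soon as $r=\Omega(m)$ and $\tau=O(1/m)$. As in \citet{lin}, such rates treat $\Gamma$ and $\Delta$ as constants.

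Our second result needs no margin. It concerns a fixed architecture.

\begin{theorem}[Achievability without a margin]\label{thm:fixed}
Fix $\F$ and $\G$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ and $N\ge1$ there is $C=C(\F,\G,\epsilon,N)$ such that, for all $m,n$ and all fitted neighbors,
\[
\delta_{D_0,D_1}(\epsilon)\le C(ns)^N+\xi .
\]
If $D_0$ has margin $r$, then $s$ may be replaced by $j$.
\item[(b)] Let $\mu$ be a data distribution with respect to which some generator has a bounded density. Suppose that
\begin{equation}\label{eq:negligible}
\big(\E_{D\sim\mu^m}\,a(D)^2\big)^{1/2}=o(1/m)\qquad(m\to\infty).
\end{equation}
Then there is $C=C(\F,\G)$ such that \eqref{eq:strong} holds with $w=Cs$, for all $m,n$ and all fitted neighbors.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:negligible} says that, on i.i.d.\ data, the approximation error is negligible beside the term $2\Delta/m$ in $s$. This is the regime in which \eqref{eq:old} is read as $O(n/m)$.

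If some datasets are not fitted, a test restores a worst-case guarantee without altering the released samples. Let $\operatorname{dist}(D)$ be the least number of changed records that makes $D$ unfitted, or $m+1$ if this is impossible.

\begin{corollary}[All datasets]\label{cor:test}
Fix $r$ and $\epsilon$, and let $\delta$ be any bound that Theorem~\ref{thm:main} gives for them. Add Laplace noise of scale $1/\epsilon$ to $\operatorname{dist}(D)$. Run Algorithm 1 if the result exceeds $2r$, and abstain otherwise. This mechanism is $(2\epsilon,\max\{\delta,e^{-\epsilon r}\})$-differentially private on all of $X_0^m$. On a dataset with margin $3r$, it abstains with probability at most $e^{-\epsilon r}$.
\end{corollary}
(Proof in Appendix~\ref{app:test}.) Next, we extend the converse of \citet{lin} from one sample to any number.

\begin{proposition}[Converse for all $n$]\label{prop:converse}
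Let $D_0,D_1$ be fitted, where $D_1$ is obtained by replacing a record $y$ of $D_0$ with $x$. Suppose that some $f\in\F$ has
\[
\gamma:=\frac1{4\Delta}\Big(\frac{f(x)-f(y)}m-\tau\Big)>0 .
\]
Then every implementation of Algorithm 1 satisfies
\begin{align*}
\delta_{D_0,D_1}(\epsilon)&\ge1-(1+e^\epsilon)\big(e^{-n\gamma^2/2}+\xi\big)&&\text{for all }\epsilon\ge0,\\
\delta_{D_0,D_1}(\epsilon)&\ge\frac{1-e^{-\epsilon}}{n+1}\exp\Big(-\frac{3\epsilon^2}{n\gamma^2}-11\Big)-(1+e^\epsilon)\xi&&\text{for }0<\epsilon\le n\gamma/2 .
\end{align*}
\end{proposition}

\begin{proposition}[Sharpness of the hypotheses]\label{prop:sharp}
Take $X_0=X$ and $k=\infty$.
\begin{enumerate}
\item[(a)] Let $B>0$ and $1\le r\le(m/2)\tanh(B/4)$. There are classes with this value of $B$, and neighbors $D_0,D_1$, such that $D_0$ has margin $r$ with $\tau=0$, and
\[
\delta_{D_0,D_1}(\epsilon)>0\quad\text{for all }\epsilon<n\operatorname{arsinh}\big(\sinh(B/4)/(2r)\big).
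\]
\item[(b)] There are fixed classes and $\mu\in\G$ with $(\E\,a(D)^2)^{1/2}=O(1/m)$ for which the following holds with $\tau=O(1/m)$ and $m\ge2$. With probability at least $0.99$ over $D_0\sim\mu^m$, the dataset $D_0$ and all its neighbors are fitted, and for each neighbor $D_1\ne D_0$ some implementation of Algorithm 1 has
\[
\delta_{D_0,D_1}(\epsilon)\ge1-(1+e^\epsilon)e^{-n/(128m)} .
\]
\end{enumerate}
\end{proposition}
(Proof in Appendix~\ref{app:sharp}.)

\paragraph{Discussion}
Suppose that $\xi=0$, $w=O(1/m)$ and $\gamma=\Omega(1/m)$. Then the smallest $\epsilon$ with $\delta=0$ is $\Theta(n/m)$. For $nw^2/4\le\epsilon\le n\gamma/2$, we have $\log(1/\delta)=\Theta(\epsilon^2m^2/n)$ up to additive logarithmic terms. At fixed $\epsilon$, $\delta$ tends to $0$ if $n=o(m^2)$ and to $1$ if $n/m^2\to\infty$. In comparison, \eqref{eq:old} is vacuous once $n/m$ exceeds a constant.

Proposition~\ref{prop:sharp}(a) shows that the factor $1/r$ in $w$ is correct and that $\kappa$ must grow exponentially in $B$. Part (b) shows that if $o(1/m)$ is weakened to $O(1/m)$ in \eqref{eq:negligible}, privacy can be lost already at $n\asymp m$.

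The per-instance formulation is needed when $X_0=X$. Any two generators have density ratio at most $e^B$ (Lemma~\ref{lem:basic}), so their total variation distance is at most $1-e^{-B}$. If all constant datasets are fitted, then each $f\in\F$ satisfies $\osc f\le\tau+(1-e^{-B})\osc f$, where $\osc f=\sup f-\inf f$. Hence $\tau\ge e^{-B}\osc f$. For fixed classes, neither \eqref{eq:old} nor our bounds can therefore tend to zero over all of $X^m$. One must restrict the records or the datasets, or use Corollary~\ref{cor:test}.

Both restrictions have simple instances with $\bar a=0$ and linear discriminators. For the first, take $X=[-2,2]^d$, $X_0=[-1,1]^d$, and densities proportional to $e^{\ip\theta x}$ with $\theta\in[-1,1]^d$. Each coordinate mean ranges up to $2\coth2-1>1$ in absolute value, so every dataset has margin $m$. For the second, take $X=X_0=\{-1,1\}^d$ and product distributions with means in $[-1/2,1/2]$. Every dataset with means in $[-1/4,1/4]$ has margin $\lfloor m/8\rfloor$.

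\subsection{Proof of Theorem~\ref{thm:main}}

There are three steps. We first use the generators of distant datasets to bound the divergence between the two trained generators. We then turn this into a pointwise bound on their log ratio. Finally, we pass to $n$ samples.

\begin{lemma}[\citealp{zhang}, Corollary 3.3, as stated in \citealp{lin}, Lemma 1]\label{lem:gen}
Under (A2) and (A3), with probability at least $1-\xi$ the generator trained by Algorithm 1 satisfies $\dF(\hat\mu_D,g)\le a(D)+\topt+C_\xi/\sqrt k$.
\end{lemma}

Call $g\in\G$ \emph{good for $D$} if $\dF(\hat\mu_D,g)\le\tau/2$. On a fitted dataset, training returns a good generator with probability at least $1-\xi$.

Let $\K$ be the uniform closure of the set of functions $c_0+\sum_{i\ge1}c_if_i$ with $f_i\in\F$ and $\sum_{i\ge1}|c_i|\le\Gamma$. This set is convex, symmetric, and closed under adding constants. Write $J(\nu,\nu')=\KL(\nu,\nu')+\KL(\nu',\nu)$ and $\phi(t)=(e^t-1)/t$, with $\phi(0)=1$.

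\begin{lemma}\label{lem:basic}
For $f\in\K$ and probability measures $\lambda,\lambda'$, we have $\osc f\le B$ and $|(\lambda-\lambda')f|\le\Gamma\dF(\lambda,\lambda')$. For $\nu,\nu',\nu''\in\G$, the function $h=\log(\rho_\nu/\rho_{\nu'})$ lies in $\K$ and has $\inf h\le0\le\sup h$, so $|h|\le B$. With $J=J(\nu,\nu')$,
\[
J\le\Gamma\dF(\nu,\nu'),\qquad
\nu'[(e^h-1)^2]\le\phi(B)J,\qquad
\nu'[h^2]\le\frac J{\phi(-B)},\qquad
\nu''[h^2]\le e^{2B}J .
\]
\end{lemma}
\begin{proof}
The claims about $f$ hold for finite sums and pass to uniform limits. The definition of $\Gamma$ gives $h\in\K$, and $\nu'[e^h]=1$ gives the claim about signs. Next, $J=(\nu-\nu')h=\nu'[h^2\phi(h)]$. Since $\phi$ is positive and increasing, the first three inequalities follow. The last uses $\nu''\le e^B\nu'$ and $\phi(-B)\ge e^{-B}$.
\end{proof}

All generators have the same null sets, and ``a.e.'' refers to these. From now on, $g_0$ and $g_1$ are good for $D_0$ and $D_1$, and $h=\log(\rho_{g_1}/\rho_{g_0})$. As in \citet{lin}, the triangle inequality and $\dF(\hat\mu_{D_0},\hat\mu_{D_1})\le2\Delta/m$ give
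\begin{equation}\label{eq:s}
J(g_0,g_1)\le\Gamma\dF(g_0,g_1)\le s .
\end{equation}

For the next two lemmas, $D_0$ has margin $r$. We may assume that every fitted dataset has a good generator: increase $\tau$ slightly, and take the limit in the final bounds on $J(g_0,g_1)$ and $\osc h$. Put $\sigma=\Gamma\tau$, so that $s=B/m+\sigma$. For an integer $1\le q\le r$, let $\G_q$ consist of the generators that are good for some dataset within $q$ changes of $D_0$. Define
\[
\ell_g=\log(\rho_g/\rho_{g_0}),\qquad J_q=\sup_{g\in\G_q}J(g,g_0).
\]

The margin lets us read off point values from expectations. Given $z^+,z^-\in X_0$, replace the first $q$ records of $D_0$ by copies of $z^\pm$, and let $g^\pm\in\G_q$ be good for the resulting datasets. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:probe}
\frac qm\big(f(z^+)-f(z^-)\big)\le(g^+-g^-)f+\sigma\qquad\text{for all }f\in\K .
\end{equation}

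\begin{lemma}[Quadratic growth]\label{lem:quad}
We have $J_r\le Br/m+\sigma$ and $J_q\le4\sigma+4e^B(q/r)^2J_r$. In particular, $J(g_0,g_1)\le j$.
\end{lemma}
\begin{proof}
Write $\osc_0$ for the oscillation over $X_0$. For $g\in\G_q$, replacing $g$ and $g_0$ by the corresponding empirical distributions gives
\begin{equation}\label{eq:Jq}
J(g,g_0)=(g-g_0)\ell_g\le\frac qm\osc_0\ell_g+\sigma .
\end{equation}
With $q=r$, this proves the first claim. For $g'\in\G_r$, Cauchy--Schwarz and Lemma~\ref{lem:basic} give
\[
|(g'-g_0)\ell_g|=\big|g_0[(e^{\ell_{g'}}-1)\ell_g]\big|\le\sqrt{e^BJ_rJ_q},
\]
because $\phi(B)/\phi(-B)=e^B$. Applying \eqref{eq:probe} with $r$ copies and $f=\ell_g$, we obtain
\[
\frac rm\osc_0\ell_g\le\sigma+2\sqrt{e^BJ_rJ_q}.
\]
Substitute this into \eqref{eq:Jq} and take the supremum over $g$:
\[
J_q\le2\sigma+\frac{2q}r\sqrt{e^BJ_rJ_q}\le2\sigma+\frac{J_q}2+2e^B\frac{q^2}{r^2}J_r .
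\]
Since $J_q$ is finite, the second claim follows. For the last, use $g_1\in\G_1$, $J_r\le rs$ and \eqref{eq:s}.
\end{proof}

\begin{lemma}[Pointwise stability]\label{lem:point}
If $X_0=X$, then $\osc h\le\min\{B,\kappa sm/r\}$.
\end{lemma}
\begin{proof}
We know that $\osc h\le B$. Put $\kappa_0=16(1+B)e^B$, so that $\kappa=32(1+B)\kappa_0$. If $r<\kappa_0$, then $s\ge B/m$ gives $\kappa sm/r\ge B$. If $\sigma>r/(32\kappa_0m)$, then $s\ge\sigma$ gives the same conclusion.

In the remaining case, take $q=\lfloor r/\kappa_0\rfloor\ge r/(2\kappa_0)$. Then $\sigma\le q/(16m)$ and $J_r\le(1+B)r/m$, so Lemma~\ref{lem:quad} yields
\begin{equation}\label{eq:half}
J_q\le\frac q{4m}+4e^B(1+B)\frac{q^2}{rm}\le\frac q{2m}.
\end{equation}

Let $\psi(t)=e^t-1-t\ge0$. Every generator $g$ satisfies $g_0[\psi(\ell_g)]=\KL(g_0,g)\le J(g,g_0)$, and
\[
(g-g_0)h=g_0[h\ell_g]+g_0[h\psi(\ell_g)],\qquad
(g_1-g_0)\ell_g=g_0[h\ell_g]+g_0[\ell_g\psi(h)] .
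\]
The two expansions share their first term, which lets us exchange the roles of $h$ and $\ell_g$. Take $g^\pm\in\G_q$ as in \eqref{eq:probe}, and put $u=\ell_{g^+}-\ell_{g^-}$. This is the log ratio of two generators. Subtracting the identities gives
\[
(g^+-g^-)h=(g_1-g_0)u-g_0[u\psi(h)]+g_0[h\psi(\ell_{g^+})]-g_0[h\psi(\ell_{g^-})] .
\]
By Lemma~\ref{lem:basic} and \eqref{eq:s}, the four signed terms are at most $s$, $Bs$, $(\sup h)J_q$ and $(-\inf h)J_q$, respectively. Insert these bounds in \eqref{eq:probe} with $f=h$, and take the supremum over $z^\pm\in X$:
\[
\frac qm\osc h\le\sigma+(1+B)s+J_q\osc h .
\]
By \eqref{eq:half}, $\osc h\le2(2+B)sm/q\le4\kappa_0(2+B)sm/r\le\kappa sm/r$.
\end{proof}

The passage to $n$ samples uses standard tools. Part (i) below is Lemma~5 of \citet{lin}. Part (ii) is the usual Hoeffding argument for a privacy loss of bounded range \citep[see][]{cesar}. Part (iii) compares divergences under a bounded likelihood ratio, in the manner of \citet{sason}.

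\begin{lemma}\label{lem:tail}
Let $\nu,\nu'\in\G$ and $j,w>0$. Suppose that $J(\nu,\nu')\le j$ and that $\log(\rho_\nu/\rho_{\nu'})$ lies a.e.\ in an interval of length $w$. Put $H_\epsilon=\sup_S\{\nu^n(S)-e^\epsilon(\nu')^n(S)\}$. Then, for $\epsilon>0$:
\begin{enumerate}
\item[(i)] $H_\epsilon\le nj/(\epsilon(1-e^{-\epsilon}))$;
\item[(ii)] $H_\epsilon=0$ if $\epsilon\ge nw$, and $H_\epsilon\le\exp(-\epsilon^2/(2nw^2))$ if $\epsilon\ge nw^2/4$;
\item[(iii)] $H_\epsilon\le\exp\big(nj(1+\lambda)e^{\lambda w}/w-\lambda\epsilon\big)$ for every $\lambda>0$;
\item[(iv)] $H_0\le\min\{\sqrt{nj}/2,\ w\sqrt n/4\}$.
\end{enumerate}
\end{lemma}
(Proof in Appendix~\ref{app:tail}.)

By Lemma~\ref{lem:gen}, the law of the generator trained on $D_i$ is a mixture that gives weight $1-\xi$ to a law supported on good generators. Averaging over these two laws shows that
\begin{equation}\label{eq:mix}
\delta_{D_0,D_1}(\epsilon)\le\xi+\sup H_\epsilon ,
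\end{equation}
where the supremum is over good pairs $g_0,g_1$, in either order. Lemmas~\ref{lem:quad} and~\ref{lem:tail}(i) now give part (a) of the theorem. Lemmas~\ref{lem:point} and~\ref{lem:tail}(ii) give part (b).\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

By (A3), $\F$ is totally bounded in the uniform norm, and hence so is its convex hull. Every bounded closed subset of $\K$ is therefore compact.

\begin{lemma}\label{lem:compact}
Fix $\nu\in\G$. For every $\beta>0$ there is $t>0$ such that each $f\in\K$ with $\nu[f^2]\le t$ has $|f|\le\beta$ a.e.
\end{lemma}
\begin{proof}
Otherwise there are $f_i\in\K$ that violate the conclusion and have $\nu[f_i^2]\to0$. They are uniformly bounded because $\osc f_i\le B$. A subsequence converges uniformly to some $f$, and $f=0$ a.e. Along it, $|f_i|\le\|f_i-f\|_\infty\to0$ a.e., a contradiction.
\end{proof}

\paragraph{Part (a)}
Put $w=\epsilon/(2N)$. Let $x=ns$, or $x=nj$ if $D_0$ has margin $r$. In both cases, $nJ(g_0,g_1)\le x$. By Lemmas~\ref{lem:basic} and~\ref{lem:compact}, there is $x_0\in(0,1)$, depending only on $\F,\G,w$, such that $x\le x_0$ implies $|h|\le w/2$ a.e. Lemma~\ref{lem:tail}(iii) with $\lambda=\log(1/x)/(2w)$ then gives
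\[
H_\epsilon\le x^N\exp\Big(\frac{\sqrt x}w\Big(1+\frac{\log(1/x)}{2w}\Big)\Big).
\]
The exponential factor is bounded on $0<x<1$. If $x>x_0$, then $H_\epsilon\le1\le(x/x_0)^N$. Now apply \eqref{eq:mix}.

\paragraph{Part (b)}
The main task is to show that \eqref{eq:negligible} forces $\F$ to span a finite-dimensional space, modulo null functions. We first show that the fitted log density is nearly linear in the data. Its linear part is then nearly an orthogonal projection, whose rank eventually stops changing as $m$ grows.

Hoeffding's inequality on a finite net of $\F$ shows that, for each $t>0$, the probability $\Pb[\dF(\hat\mu_D,\mu)>t]$ is exponentially small in $m$. Together with \eqref{eq:negligible}, this gives generators $\nu_i$ with $\dF(\nu_i,\mu)\to0$. Along a subsequence, $\log(\rho_{\nu_i}/\rho_{\nu_1})$ converges uniformly. The limit defines a distribution $\pi$ with $\dF(\pi,\mu)=0$, whose log ratio with every generator lies in $\K$. Lemma~\ref{lem:basic} therefore holds for $\G\cup\{\pi\}$. In particular, $\varrho:=d\pi/d\mu\le\Lambda$ for some finite $\Lambda$. Below, $\ip\cdot\cdot$, $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to $\pi$.

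Fix $b=10^4$ and $\beta=10^{-4}$. For each dataset $D$ of size $m$, choose $g_D\in\G$ with $\dF(\hat\mu_D,g_D)\le a(D)+m^{-2}$. The choice can be made measurably, since compactness gives $\G$ a countable $\dF$-dense subset. As $a(D)\le\dF(\hat\mu_D,\mu)$, we have
\[
\dF(g_D,\pi)\le2\dF(\hat\mu_D,\mu)+m^{-2}.
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:compact}, $|\log(\rho_{g_D}/\rho_\pi)|\le\beta$ a.e., except with exponentially small probability. On the exceptional event, redefine $g_D=\pi$. Then $\ell_D=\log(\rho_{g_D}/\rho_\pi)$ and $\zeta_D=\Gamma\dF(\hat\mu_D,g_D)$ satisfy
\[
|\ell_D|\le\beta\ \text{ a.e., for every }D,\qquad \E\zeta_D^2=o(m^{-2}).
\]
For $f\in\K$, we have $g_Df=\mu f+\ip f{\ell_D}+\ip f{\psi(\ell_D)}$. Since $0\le\psi(t)\le t^2$ for $|t|\le1$,
\begin{equation}\label{eq:linear}
\big|\ip f{\ell_D}-(\hat\mu_D-\mu)f\big|\le\zeta_D+\|f\|_2\,\|\ell_D\|_4^2\qquad\text{for all }f\in\K .
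\end{equation}
This holds for each $D$, so $f$ may depend on the data. In the next two lemmas, $m\to\infty$ through the powers of $b$.

\begin{lemma}[The nonlinear term vanishes]\label{lem:four}
The quantity $Q_m=m\,\E_{D\sim\mu^m}\|\ell_D\|_4^4$ tends to zero.
\end{lemma}
\begin{proof}
Split $D\sim\mu^{bm}$ into blocks $D^1,\dots,D^b$ of size $m$. Put
\[
\tilde\ell=\frac1b\sum_i\ell_{D^i},\qquad\bar\ell=\E\ell_{D^1},\qquad u=\ell_D-\tilde\ell ,
\]
so that $\ell_D=\bar\ell+(\tilde\ell-\bar\ell)+u$. Both $\bar\ell$ and $u$ are averages of log ratios, so they lie in $\K$. We bound the three terms in turn, using twice that $x^2\le y+xz$ implies $x^2\le2y+z^2$.

First, take expectations in \eqref{eq:linear} for $D^1$, with the deterministic function $f=\bar\ell$. This gives $\|\bar\ell\|_2^2\le\E\zeta_{D^1}+\|\bar\ell\|_2\sqrt{Q_m/m}$, so $m\|\bar\ell\|_2^2\le Q_m+o(1)$. Since $|\bar\ell|\le\beta$ a.e.,
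\[
bm\|\bar\ell\|_4^4\le b\beta^2Q_m+o(1).
\]

Second, the average of $b$ independent copies of a centered variable $Y$ has fourth moment at most $3\E Y^4/b^2$. Centering a variable multiplies its fourth moment by at most $16$. Applying these facts at each point of $X$ and integrating gives
\[
bm\,\E\|\tilde\ell-\bar\ell\|_4^4\le48Q_m/b .
\]

Third, apply \eqref{eq:linear} with $f=u$ to $D$ and to each block. The empirical terms cancel on subtraction, because $\hat\mu_D$ is the average of the $\hat\mu_{D^i}$. Hence
\[
\|u\|_2^2\le\zeta_D+\frac1b\sum_i\zeta_{D^i}+\|u\|_2\Big(\|\ell_D\|_4^2+\frac1b\sum_i\|\ell_{D^i}\|_4^2\Big).
\]
It follows that $bm\,\E\|u\|_2^2\le2Q_{bm}+2bQ_m+o(1)$. Since $|u|\le2\beta$ a.e.,
\[
bm\,\E\|u\|_4^4\le8\beta^2(Q_{bm}+bQ_m)+o(1).
\]

Combine the three bounds using $(x+y+z)^4\le27(x^4+y^4+z^4)$:
\[
Q_{bm}\le216\beta^2Q_{bm}+27\big(9b\beta^2+48/b\big)Q_m+o(1).
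\]
The two coefficients are below $10^{-5}$ and $0.16$. Each $Q_m$ is finite, so $Q_{bm}\le Q_m/2+o(1)$, and $Q_m\to0$.
\end{proof}

\begin{lemma}[Finite dimension]\label{lem:finite}
The set $\K_0=\{f\in\K:\pi f=0\}$ spans a finite-dimensional subspace $V$ of $L^2(\pi)$.
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the mean-zero subspace of $L^2(\pi)$. For $v\in\mathcal H$ and $D=(x_1,\dots,x_m)\sim\mu^m$, define
\[
U_v=\sum_{i=1}^m\varrho(x_i)v(x_i),\qquad T_mv=\E\big[U_v\,(\ell_D-\pi\ell_D)\big].
\]
The linear operator $T_m$ on $\mathcal H$ records the part of $\ell_D$ that is linear in the data, as in the projection method of \citet{hajek}. The summands of $U_v$ are independent and centered. Hence
\[
\E U_v^2\le m\Lambda\|v\|_2^2,\qquad \E\big[U_v\,(\hat\mu_D-\mu)f\big]=\ip fv\quad(f\in\K_0).
\]
The set $\K_0$ is compact, convex and symmetric, and it contains $\ell_D-\pi\ell_D$. So $T_m$ maps the unit ball into $\sqrt{m\Lambda}\,\K_0$. In particular, $T_m$ is compact.

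For $f\in\K_0$, multiply the difference in \eqref{eq:linear} by $U_v$, take expectations, and apply Cauchy--Schwarz:
\[
|\ip f{T_mv-v}|\le\sqrt{m\Lambda}\,\|v\|_2\Big(\sqrt{\E\zeta_D^2}+\|f\|_2\sqrt{Q_m/m}\Big).
\]
By Lemma~\ref{lem:four}, there are numbers $\eta_m\to0$ such that
\begin{equation}\label{eq:identity}
\|T_m^*f-f\|_2\le\eta_m\big(m^{-1/2}+\|f\|_2\big)\qquad\text{for all }f\in\K_0 .
\end{equation}

Let $m',m''\in\{m,bm\}$. Apply \eqref{eq:identity} at size $m'$ to $f=T_{m''}v/\sqrt{m''\Lambda}$, where $\|v\|_2=1$. In operator norm, this gives
\[
\|T_{m'}^*T_{m''}-T_{m''}\|\le\eta_{m'}\big(\sqrt{b\Lambda}+\|T_{m''}\|\big).
\]
The case $m'=m''$ shows that $\|T_m\|^2\le\|T_m\|+\eta_m(\sqrt{b\Lambda}+\|T_m\|)$. Thus the norms $\|T_m\|$ are bounded, and the right side above is $o(1)$.

Put $A_m=T_m^*T_m$, which is compact, self-adjoint and positive semidefinite. We have $A_m=T_m+o(1)$, and taking adjoints gives $A_m=T_m^*+o(1)$. Therefore $A_{m'}A_{m''}=A_{m''}+o(1)$. In particular,
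\[
A_m^2=A_m+o(1),\qquad A_{bm}=A_mA_{bm}+o(1)=(A_{bm}A_m)^*+o(1)=A_m+o(1).
\]
For large $m$, the first relation excludes eigenvalues in $[1/4,3/4]$. By the second relation and the min-max principle, corresponding ordered eigenvalues of $A_m$ and $A_{bm}$ differ by less than $1/2$. So the number of eigenvalues above $1/2$ is eventually a constant $d$, which is finite by compactness.

Finally, \eqref{eq:identity} gives $A_mf\to f$ for each $f\in V$. If $V$ had a subspace of dimension $d+1$, then eventually $\ip{A_mf}f\ge\frac34\|f\|_2^2$ on that subspace. The min-max principle would give $d+1$ eigenvalues above $1/2$. Hence $\dim V\le d$.
\end{proof}

To finish, choose a basis $f_1,\dots,f_{\dim V}\in\K_0$ of $V$. There is a constant $C_1$ such that $\|c\|_1\le C_1\|\sum_ic_if_i\|_2$ for all coefficient vectors $c$. Let $m$ be arbitrary again, and let $g_0,g_1$ be a good pair with log ratio $h$. Write $h-\pi h=\sum_ic_if_i$ a.e. By Lemma~\ref{lem:basic} and \eqref{eq:s},
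\[
C_1^{-2}\|c\|_1^2\le\pi[h^2]\le e^{2B}J(g_0,g_1)=e^{2B}\sum_ic_i\,(g_1-g_0)f_i\le e^{2B}\|c\|_1\,s .
\]
Thus $h$ lies a.e.\ in an interval of length $B\|c\|_1\le BC_1^2e^{2B}s$. This last step works with any fixed generator in place of $\pi$, so the constant can be chosen to depend only on $\F$ and $\G$. Lemma~\ref{lem:tail}(ii) and \eqref{eq:mix} complete the proof.\qed

\subsection{Proof of Proposition~\ref{prop:converse}}

Turn each released sample $z$ into an independent bit with mean $1/2+f(z)/(4\Delta)$, and count the ones. Put
\[
p_0=\frac12+\frac{\hat\mu_{D_0}f+\tau/2}{4\Delta},\qquad
p_1=\frac12+\frac{\hat\mu_{D_1}f-\tau/2}{4\Delta}=p_0+\gamma .
\]
Then $1/4\le p_0<p_1\le3/4$. Under a good generator, each bit has mean at most $p_0$ for $D_0$ and at least $p_1$ for $D_1$. Let $Y_i\sim\mathrm{Bin}(n,p_i)$. Binomial tails are monotone in the mean, so every threshold $t$ gives
\[
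\delta_{D_0,D_1}(\epsilon)\ge\Pb[Y_1\ge t]-e^\epsilon\,\Pb[Y_0\ge t]-(1+e^\epsilon)\xi .
\]
Hoeffding's inequality with $t=n(p_0+p_1)/2$ proves the first bound.

For the second, take $t=\lceil np_1+\epsilon/(2\gamma)\rceil$, which is at most $n$. The log likelihood ratio of $Y_1$ to $Y_0$ at a count $u\ge t$ is
\[
n\KL(p_1,p_0)+(u-np_1)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge4\gamma(u-np_1)\ge2\epsilon ,
\]
where $\KL$ is applied to Bernoulli laws. Hence $\Pb[Y_1\ge t]-e^\epsilon\Pb[Y_0\ge t]\ge(1-e^{-\epsilon})\Pb[Y_1=t]$. The method of types \citep[Theorem 11.1.4]{cover} gives $\Pb[Y_1=t]\ge(n+1)^{-1}e^{-n\KL(t/n,p_1)}$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence,
\[
n\KL(t/n,p_1)\le\frac{(t-np_1)^2}{np_1(1-p_1)}\le\frac{16}{3n}\Big(\frac\epsilon{2\gamma}+1\Big)^2\le\frac{3\epsilon^2}{n\gamma^2}+11 .
\]
This proves the second bound.\qed

\section{Bounds on Robustness to Membership Inference Attacks}\label{sec:mi}

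Consider an attacker who knows all records but one, sees the $n$ released samples, and must decide between $D_0$ and $D_1$. Its true and false positive rates satisfy $\mathrm{TP}-\mathrm{FP}\le\delta_{D_0,D_1}(0)$. Lemma~\ref{lem:tail}(iv) and \eqref{eq:mix} therefore give the following.

\begin{corollary}[Bound on the ROC curve]
In the setting of Theorem~\ref{thm:main}(a), every attack has $\mathrm{TP}-\mathrm{FP}\le\xi+\sqrt{nj}/2$. In the setting of Theorem~\ref{thm:main}(b) or Theorem~\ref{thm:fixed}(b), every attack has $\mathrm{TP}-\mathrm{FP}\le\xi+w\sqrt n/4$. The area under the ROC curve exceeds $1/2$ by at most the same amounts.
\end{corollary}

For $w=O(1/m)$ and $\xi=0$, the advantage is $O(\sqrt n/m)$. The $O(m^{-1/4})$ bound of \citet{lin} concerns a different game, with unlimited samples, no knowledge of the other records, and a Gibbs law for the trained parameters. The corollary makes no assumption on that law.

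\section{Discussion}\label{sec:discussion}

In the model of \citet{lin}, a generator class that fits the data with negligible error protects records much better than subsampling does. Under either of our two conditions, pure privacy lasts for order $m$ samples and approximate privacy for order $m^2$ samples. Proposition~\ref{prop:converse} shows that no sufficiently accurate training procedure does better.

\paragraph{Limitations and future work}\mbox{}

(1) We inherit (A1)--(A3), and with them the need for very small training errors. The results do not certify GANs as they are trained in practice.

(2) Lemma~\ref{lem:finite} shows that negligible approximation error is itself restrictive. If the data law dominates the generators, a fixed discriminator class with infinite-dimensional span never satisfies \eqref{eq:negligible}. For such classes only Theorem~\ref{thm:main} and Theorem~\ref{thm:fixed}(a) apply.

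(3) The constants in Theorem~\ref{thm:fixed} come from compactness and are not explicit. Those in Theorem~\ref{thm:main} are explicit, but we have not determined the best exponent in $B$ or the best joint dependence on $\tau$ and $r$.

(4) The test in Corollary~\ref{cor:test} may be hard to compute for general classes.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Let $h=\log(\rho_\nu/\rho_{\nu'})$ and $Z=\sum_{i=1}^nh(z_i)$, where the $z_i$ are i.i.d.\ from $\nu$. Splitting any set $S$ according to whether $Z>\epsilon$ gives $H_\epsilon\le\Pb[Z>\epsilon]$. Since $\nu[e^{-h}]=1$, the interval containing $h$ contains $0$, so $|h|\le w$ a.e.

(i) The variable $Z(1-e^{-Z})$ is nonnegative and has mean $nJ(\nu,\nu')$. Apply Markov's inequality.

(ii) We have $Z\le nw$ almost surely, which proves the first claim. Hoeffding's lemma gives $1=\nu[e^{-h}]\le\exp(-\nu h+w^2/8)$, so $\KL(\nu,\nu')=\nu h\le w^2/8$. If $\epsilon\ge nw^2/4$, then $\E Z\le\epsilon/2$, and Hoeffding's inequality gives $\Pb[Z>\epsilon]\le\exp(-\epsilon^2/(2nw^2))$.

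(iii) For $0<|u|\le w$, we have $0\le(e^{\lambda u}-1)/u\le e^{\lambda w}/w$. Hence, for $|t|\le w$,
\[
e^{(1+\lambda)t}-1-(1+\lambda)(e^t-1)=(1+\lambda)\int_0^te^u(e^{\lambda u}-1)\,du\le\frac{(1+\lambda)e^{\lambda w}}w\,(te^t-e^t+1).
\]
Set $t=h$ and integrate against $\nu'$. This gives $\nu[e^{\lambda h}]\le1+(1+\lambda)e^{\lambda w}\KL(\nu,\nu')/w$. Now apply Markov's inequality to $e^{\lambda Z}$.

(iv) The smaller of the two Kullback--Leibler divergences between $\nu^n$ and $(\nu')^n$ is at most $n\min\{j/2,w^2/8\}$. Apply Pinsker's inequality.\qed

\section{Proof of Corollary~\ref{cor:test}}\label{app:test}

Let $q_i$ be the probability that $D_i$ passes the test. The function $\operatorname{dist}$ changes by at most one between neighbors, so $q_0\le e^\epsilon q_1$ and $1-q_0\le e^\epsilon(1-q_1)$. Let $M$ be Algorithm 1, and let $S$ be a set of its outputs.

If either dataset has margin $r$, then Theorem~\ref{thm:main} gives
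\[
q_0\,\Pb[M(D_0)\in S]\le e^{2\epsilon}q_1\,\Pb[M(D_1)\in S]+\delta .
\]
Otherwise $\operatorname{dist}(D_0)\le r$, and the left side is at most $q_0\le e^{-\epsilon r}$. Adding the inequality for abstention, when the event includes it, proves privacy. A dataset with margin $3r$ has $\operatorname{dist}(D)>3r$, so the mechanism abstains on it only if the noise is below $-r$.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

(a) Let $X=\{-1,0,1\}$ and $\F=\{x\mapsto\theta x:|\theta|\le1\}$. Put $c=B/4$ and $u=2r/(m\sinh c)$. For $|\theta|\le c$, let the generator $\nu_\theta$ give the points $-1,0,1$ weights proportional to $ue^{-\theta}/2$, $1$ and $ue^\theta/2$. Then (A1)--(A3) hold with $\Delta=1$ and $\Gamma=2c$.

The mean of $\nu_\theta$ is $u\sinh\theta/(1+u\cosh\theta)$, which is odd and strictly increasing in $\theta$. The bound on $r$ gives $u\cosh c\le1$, so the means cover $[-r/m,r/m]$. Thus the all-zero dataset $D_0$ has margin $r$ with $\bar a=0$.

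Let $D_1$ have a single record equal to $1$. Exact training returns $\nu_0$ on $D_0$. On $D_1$, it returns the generator $\nu_\theta$ with mean $1/m$, so $\sinh\theta\ge1/(mu)=\sinh c/(2r)$. Since $\nu_0(\{-1\})\ge e^\theta\nu_\theta(\{-1\})$, the output $(-1,\dots,-1)$ has likelihood ratio at least $e^{n\theta}$. This proves (a).

\medskip
(b) Let $X=\{-1,1\}^{\mathbb N}$, let $\mu$ be uniform, and let $\F=\{x\mapsto\pm2^{-i}x_i:i\ge1\}$. Indexing these functions by $\theta=\pm2^{-i}$ gives (A2) and (A3) with $\Delta=1/2$, $p=1$ and $L=3$. Let $\G$ consist of the product measures $\nu_t$ whose mean vector $t$ is finitely supported and has
\[
\operatorname{cost}(t):=\sum_i2^i|t_i|\le1 .
\]
The log density of $\nu_t$ with respect to $\mu$ is a constant plus $\sum_i\operatorname{artanh}(t_i)x_i$. Since $|\operatorname{artanh}t_i|\le2|t_i|$, (A1) holds with $\Gamma\le4$.

Let $\bar x_i$ be the coordinate means of $D_0\sim\mu^m$. Given $U>0$, put
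\[
t_i=\bar x_i\,\mathbf 1\{2^{-i}|\bar x_i|>U/m\}.
\]
This vector is finitely supported, and the product measure $\nu_t$ has $\dF(\hat\mu_{D_0},\nu_t)\le U/m$. With $Z_i=\sqrt m\,\bar x_i$ and $y_i=2^i/\sqrt m$,
\[
\operatorname{cost}(t)=\sum_iy_i|Z_i|\,\mathbf 1\{|Z_i|>Uy_i\}\le\sum_iy_i\min\Big\{|Z_i|,\frac{|Z_i|^3}{(Uy_i)^2}\Big\}.
\]
By Hoeffding's inequality, the ninth moments of the $Z_i$ are bounded by an absolute constant. Minkowski's inequality therefore gives
\[
\big(\E\operatorname{cost}(t)^3\big)^{1/3}\le C\sum_iy_i\min\{1,(Uy_i)^{-2}\}\le4C/U ,
\]
where $C$ is absolute. Hence
\[
\Pb[m\,a(D_0)>U]\le\Pb[\operatorname{cost}(t)>1/2]\le(8C/U)^3 .
\]
Integrating this tail bound shows that $\E\,a(D_0)^2=O(m^{-2})$.

Now fix $U$ with $(8C/U)^3\le0.01$, and set $\bar a=\topt=(U+2)/m$. Suppose that $\operatorname{cost}(t)\le1/2$, and choose $i$ with $\sqrt m\le2^i<2\sqrt m$. Obtain $g_0$ and $g_1$ from $\nu_t$ by resetting $t_i$ to $0$ and to $2^{-i-1}$, respectively. Both belong to $\G$. Since $|t_i|\le2^{-i-1}$, both are within $4^{-i}\le1/m$ of $\nu_t$ in $\dF$.

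For any neighbor $D_1$, it follows that $\dF(\hat\mu_{D_0},g_0)$ and $\dF(\hat\mu_{D_1},g_1)$ are at most $(U+2)/m$. So both datasets are fitted, and training may return $g_0$ on $D_0$ and $g_1$ on $D_1$. The $i$th coordinate means of these generators differ by more than $1/(4\sqrt m)$. By Hoeffding's inequality, thresholding the sample mean of that coordinate at the midpoint errs with probability at most $e^{-n/(128m)}$ under each generator. This proves (b).\qed

\end{document}
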